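# Almost Optimal Regret for Decentralized Learning in Two-player Zero-Sum Linear Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic two-player zero-sum linear Markov games in which the learner controls one player and observes the actions of an arbitrary opponent. With feature dimension $d$, horizon $H$ and $K$ episodes, the minimax regret is known to be $\tilde\Theta(dH^{3/2}\sqrt K)$ both for linear MDPs and for self-play. We show that this rate is unattainable against an uncontrolled opponent, and we determine the rate that replaces it. For $d\ge H^{1/3}$ and $K$ at least a polynomial in $d$ and $H$, the minimax regret is $\tilde\Theta(dH^{5/3}\sqrt K)$. The lower bound holds already for turn-based games. The upper bound improves the best previous bound $\tilde O(dH^2\sqrt K)$ and, like that bound, is not computationally efficient.

## 1 Introduction

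A basic question about zero-sum Markov games (MGs) (Shapley, 1953) is whether they are statistically harder to learn than Markov decision processes (MDPs). Under linear function approximation, the evidence so far has suggested that they are not. Chen, Zhou and Gu (2022) attained the single-agent rate $\tilde O(dH^{3/2}\sqrt K)$ in linear mixture MGs. Li et al. (2027) attained it in the linear MGs of Xie et al. (2020).

Both results assume that one learner controls both players. In the *decentralized* setting, the learner controls only the max-player and must earn the value of the game against any opponent. Chen et al. (2022) asked whether the optimal rate survives in this setting, and they also pointed out the gap between the known bounds for linear MGs. For decentralized learning in linear MGs, the best upper bound is $\tilde O(dH^2\sqrt K)$ (Huang et al., 2022; Jin et al., 2022), and the best lower bound is the one inherited from MDPs. We therefore ask:

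<p align="center"><i>What is the minimax regret in a linear Markov game when the opponent cannot be controlled?</i></p>

Neither known bound is tight. Our contributions are as follows.

- We prove an $\Omega(dH^{5/3}\sqrt K)$ lower bound for $d\ge H^{1/3}$. Decentralized learning is thus harder, by a factor $H^{1/6}$, than both single-agent learning and self-play. The opponent in our construction reveals its threats one at a time. Each new threat changes the value function in a way that earlier data measure only with high variance.
- We prove a matching $\tilde O(dH^{5/3}\sqrt K+d^7H^8)$ upper bound. Low-variance steps are charged to information about the Nash value function. High-variance steps are handled by a regression argument that splits the level sets of a value function according to when they appeared.

| Setting | Leading term of the regret | Source |
|---|---|---|
| Linear MDP | $\tilde\Theta(dH^{3/2}\sqrt K)$ | Zhou et al. (2021); He et al. (2023) |
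| Linear MG, self-play | $\tilde\Theta(dH^{3/2}\sqrt K)$ | Li et al. (2027) |
| Linear MG, decentralized | $\tilde O(dH^{2}\sqrt K)$ | Huang et al. (2022); Jin et al. (2022) |
| Linear MG, decentralized | $\tilde\Theta(dH^{5/3}\sqrt K)$ | This paper |

**Notation.** We write $\|x\|_M^2=x^\top Mx$, and $[x]_{[a,b]}$ for the projection of $x$ onto $[a,b]$. The value of a matrix game $Q$ is $\operatorname{val}Q$. Let $\iota=\log(3dHK|\mathcal B|)$, where $\mathcal B$ is the opponent's action set. The symbols $\lesssim$ and $\tilde O$ hide absolute constants and fixed powers of $\iota$.

## 2 Related Work

**Learning against an arbitrary opponent.** Guarantees relative to the value of the game go back to Brafman and Tennenholtz (2002) and Wei et al. (2017). For linear MGs, Xie et al. (2020) obtained regret $\tilde O(d^{3/2}H^2\sqrt K)$. Huang et al. (2022) and Jin et al. (2022) removed a factor $\sqrt d$ using global optimism. Tian et al. (2021) and Liu et al. (2026) studied tabular games in which the opponent's actions are hidden. Our lower bound does not rely on hidden actions.

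**Variance-aware linear function approximation.** The optimal horizon dependence for MDPs comes from variance-weighted regression (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). In linear MDPs, this requires a weight chosen now to remain valid for later value functions. Li et al. (2027) ensure this in self-play by exploring with both players, which a decentralized learner cannot do.

**Techniques.** We use several existing ideas:

- minimax duality to pass from Bayesian to worst-case regret (Bubeck et al., 2015);
- the confidence-set and information-theoretic analyses of posterior sampling (Russo and Van Roy, 2014, 2016);
- maxima of random linear functions as bonuses (Ishfaq et al., 2021);
- the binary decomposition of time from private counting (Dwork et al., 2010);
- hypercube bandits embedded in transition probabilities (Zhou et al., 2021).

## 3 Preliminaries

**Markov games.** A game has a finite state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, known rewards $r_h\in[0,1]$, and unknown kernels $P_h$ for $h\in[H]$. Our bounds do not depend on $|\mathcal S|$ or $|\mathcal A|$. For $z=(s,a,b)$, let $P_hf(z)$ and $\mathbb V_hf(z)$ be the mean and variance of $f$ under $P_h(\cdot|z)$. The Nash values satisfy
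$$Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(s)=\operatorname{val}Q_h^*(s,\cdot,\cdot),\qquad V^*_{H+1}=0.$$

**Definition 1** (cf. Xie et al., 2020). The game is a *linear MG* if $P_h(s'|z)=\langle\phi(z),\mu_h(s')\rangle$ for a known map $\phi$ into the unit ball of $\mathbb R^d$ and unknown $\mu_h$. Writing $\mu_hf=\sum_{s'}f(s')\mu_h(s')$, we require $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.

**Learning objective.** In episode $k$ the opponent chooses $s_1^k$. At each step the players act simultaneously, and both observe the two actions and the next state. The opponent may know the game and the learner's algorithm, but not the learner's private randomness. With $z_h^k=(s_h^k,a_h^k,b_h^k)$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h(z_h^k)\Big].$$
Adaptively chosen initial states are also allowed in the self-play bound of Li et al. (2027), which covers linear MDPs.

## 4 Algorithm

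In this section and in the proof of the upper bound, rewards are divided by $H$. Values at step $h$ then lie in $[0,v_h]$, where $v_h=(H-h+1)/H$.

An *environment* $\omega$ is a linear kernel together with a strategy of the opponent. Algorithm 1 is designed for a known, finitely supported prior over environments, and the minimax theorem will remove the prior. For a sufficiently large absolute constant $C$, set
$$\eta=\frac1{100dH^2},\quad \epsilon=\frac{\eta}{2K},\quad \beta=Cd\iota^2,\quad D=Cd\iota^3,\quad \kappa_n=(4d)^{n-1}\Big(\frac{H\beta}{\eta}\Big)^2\quad(n=1,2,3).$$

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Observe $s_1^k$. Let $\Pi_k$ be the law of $\omega$ given the learner's history and the event $\mathsf G_k$ that the true kernel is consistent at $k$.
> 2. If an epoch begins, choose a kernel $\hat P$ in the support of $\Pi_k$. Set $\hat Q_h=Q_{k,h}^{\hat P,\kappa_3}$ and $W_h=\operatorname{val}\hat Q_h$.
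> 3. Draw $\omega'\sim\Pi_k$, with kernel $P'$ and label $\theta'$. Set $\tilde Q_h=\max\{Q_h^{\theta'},\hat Q_h-\eta v_h\}$ entrywise, and $Z_h=\operatorname{val}\tilde Q_h$.
> 4. At each step $h$, draw $a_h^k$ from a maximin strategy of $\tilde Q_h(s_h^k,\cdot,\cdot)$.
>
> If $\Pi_k$ is undefined, play arbitrarily from then on and call no further step active.

We now define the terms used in the algorithm.

**Labels.** Let $\Theta$ be an $\epsilon$-net of the ball of radius $\sqrt d$ in $\mathbb R^d$, with $\log|\Theta|\lesssim d$. The *label* $\theta\in\Theta^H$ of an environment rounds $(\mu_hV_{h+1}^*)_h$ to this net. Put $Q_h^\theta=[r_h+\langle\phi,\theta_h\rangle]_{[0,v_h]}$ and $V_h^\theta=\operatorname{val}Q_h^\theta$. In any environment with label $\theta$,
$$|Q_h^\theta-Q_h^*|\le\epsilon,\qquad |Q_h^\theta-r_h-P_hV_{h+1}^\theta|\le2\epsilon.\tag{1}$$

**Inflated values.** Let $\Lambda_{k,h}=I+\sum_{i<k}\phi(z_h^i)\phi(z_h^i)^\top$. An *epoch* begins at $k=1$, and whenever some $\det\Lambda_{k,h}$ has more than doubled since the last epoch began. Let $\bar\Lambda_{k,h}$ be the matrix at the start of the current epoch, and let $\ell_{k,h}(z)=\|\phi(z)\|^2_{\bar\Lambda_{k,h}^{-1}}$. By Abbasi-Yadkori et al. (2011, Lemmas 11 and 12),
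$$\#\{\text{epochs}\}\lesssim dH,\qquad \sum_k\ell_{k,h}(z_h^k)\lesssim d.\tag{2}$$
For a kernel $P$ and $\kappa>0$, let $U^{P,\kappa}_{k,H+1}=0$ and
$$Q_{k,h}^{P,\kappa}=\min\{v_h,\ r_h+P_hU_{k,h+1}^{P,\kappa}+\kappa\ell_{k,h}\},\qquad U_{k,h}^{P,\kappa}=\operatorname{val}Q_{k,h}^{P,\kappa}.$$
These values ignore threats that the opponent has not yet shown. By backward induction they dominate the Nash values of $P$, are nonincreasing in $k$, and are nondecreasing in $\kappa$.

**Quiet and noisy steps.** Step $(k,h)$ is *active* if $\kappa_3\ell_{k,h}\le1$ and $Q_h^{\theta'}>\hat Q_h-\eta v_h$ at $z_h^k$. For an active step, define
$$c_{k,h}=\hat P_hW_{h+1}(z_h^k),\qquad \sigma_{k,h}^2=\hat P_h(W_{h+1}-c_{k,h})^2(z_h^k)+\eta.$$
An active step is *quiet* if $\sigma_{k,h}\le H^{-1/3}$, and *noisy* otherwise.

Let $\mathcal Y=\{\epsilon,2\epsilon,\dots,1\}$. For a noisy step and $y\in\mathcal Y$, let $\gamma_{k,h}(y)$ be $\min\{1,\sigma_{k,h}/|y-c_{k,h}|\}$ rounded up to an integer power of two. Then $\gamma_{k,h}(y)\in[H^{-1/3},1]$. For each $(h,y)$, group the episodes whose step $h$ is noisy according to the value of $\gamma_{k,h}(y)$ and whether $y<c_{k,h}$. We call these $O(\iota)$ groups *buckets*. Membership in a bucket is determined before $s_{h+1}^k$ is drawn.

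**Consistency.** We use three classes at each step $h$.

- $\mathcal F_h$ consists of the functions $\operatorname{val}[r_h+\langle\phi,w\rangle+\max_{l\le L}\langle\phi,g_l\rangle^2]_{[0,v_h]}$, where $L=\lceil5\log(2d^{3/2}|\mathcal B|^2/\eta)\rceil$ and $w\in\Theta$. The $g_l$ lie in an $\eta/(4\sqrt{\kappa_3})$-net of the ball of radius $\sqrt{\kappa_3}$, and this net contains $0$. In particular $V_h^\theta\in\mathcal F_h$.
- $\mathcal E_h$ consists of all intersections of at most $\log_2K+3$ sets of the form $\{F<t\}$ or $\{F\ge t\}$, together with their complements. Here $F\in\mathcal F_h$ and $t\in\epsilon\mathbb Z\cap[0,2]$. Thus $\log|\mathcal E_h|=O(d\iota^3)$.
- $\mathcal V_h$ consists of the indicators of sets in $\mathcal E_h$ and the functions
$$\operatorname{val}Q,\qquad(\operatorname{val}Q)^2,\qquad\Big[\frac{\operatorname{val}\max\{Q',Q-\eta v_h\}-\operatorname{val}Q}{2\eta}\Big]_{[-1,1]}.$$
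Here $Q$ and $Q'$ have the form $[r_h+\langle\phi,w\rangle+\phi^\top M\phi]_{[0,v_h]}$ with $\|w\|_2\le\sqrt d$ and $0\preceq M\preceq\kappa_3I$.

Write $\phi_i=\phi(z_h^i)$ and $\xi_i^P(f)=f(s_{h+1}^i)-P_hf(z_h^i)$. A kernel $P$ is *consistent at $k$* if the following hold for all $h$ and all $j\le k'\le k$. First,
$$\Big\|\sum_{i<k'}\phi_i\xi_i^P(f)\Big\|_{\Lambda_{k',h}^{-1}}\le\beta/4\qquad\text{for all }f\in\mathcal V_{h+1}.\tag{3}$$
Second, for every bucket $\mathcal I$ at step $h$, every $E\in\mathcal E_{h+1}$ and every $u\in\mathbb R^d$,
$$\Big|\sum_i\langle\phi_i,u\rangle\xi_i^P(1_E)\Big|\le\sqrt{D\sum_i\langle\phi_i,u\rangle^2P_h(E|z_h^i)}+D\max_i|\langle\phi_i,u\rangle|+\eta\|u\|_2,\tag{4}$$
where $i$ ranges over $\mathcal I\cap[j,k')$.

## 5 Main Results

We first record that the conditioning in Algorithm 1 is harmless.

**Lemma 2.** The true kernel is consistent at $K$ with probability at least $1-1/K$.

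Our two theorems are stated for rewards in $[0,1]$.

**Theorem 3** (Regret upper bound). For every feature map, reward function and $K$, there is a randomized learner such that, in every linear MG with these features and rewards and against every opponent,
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde O\big(dH^{5/3}\sqrt K+d^7H^8\big).$$

**Theorem 4** (Regret lower bound). Let $d\ge20$, $H\ge8$ and $K\ge d^2H^2$. There are a feature map and a linear reward function, with $|\mathcal B|\le H$, such that for every learner some turn-based linear MG and some opponent give
$$\mathbb E\,\mathrm{Regret}(K)\ge\Omega\Big(dH^{3/2}\sqrt{\min\{d,H^{1/3}\}\,K}\Big).$$

**Remark 5.** Suppose that $d\ge H^{1/3}$, $K\ge d^{12}H^{13}$, and the opponent has polynomially many actions. Then the two theorems give the minimax rate $\tilde\Theta(dH^{5/3}\sqrt K)$. This range of $d$ contains the regime $d\ge H$ of Chen et al. (2022). In the same games, self-play achieves duality-gap regret $\tilde O(dH^{3/2}\sqrt K+d^6H^5)$ (Li et al., 2027, Theorem 6.1).

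**Remark 6.** The exponent comes from balancing two costs. After normalization, steps with variance at most $q$ cost $\tilde O(dH\sqrt{qK})$, and steps with variance above $q$ cost $\tilde O(d\sqrt{HK}\,q^{-1/4})$. These agree at $q=H^{-2/3}$, which is also the variance used in the lower bound.

## 6 Conclusions and Future Work

We determined the minimax regret of decentralized learning in zero-sum linear MGs for $d\ge H^{1/3}$ and large $K$. It is polynomially larger than the rate shared by linear MDPs and self-play.

Several questions remain. Our learner is obtained from the minimax theorem, and we do not know whether the same rate is attainable in polynomial time. The bounds do not match for $d\ll H^{1/3}$. The lower bound uses adaptively chosen initial states, so the case of a fixed initial state is open. Finally, we do not know whether the factors of $\log|\mathcal B|$ in Theorem 3 can be removed.

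## Appendix A. Proof of Results in Section 5

### A.1 Proof of Lemma 2

The map $\operatorname{val}$ is $1$-Lipschitz in the sup norm. Hence $\mathcal V_h$ has a $1/K$-cover in the sup norm of log-size $O(d^2\iota+d\iota^3)$. Consider any class bounded by $1$ with a $1/K$-cover of size $N$. With probability $1-\delta$, the square of the left side of (3) is $O(d\log(1+K)+\log(N/\delta))$, uniformly over the class and over $k'\le K$ (Jin et al., 2020, Lemma D.4). Taking $\delta=1/(2KH)$ gives (3).

Inequality (4) is homogeneous in $u$. Fix a unit vector $u$, a set $E$, a bucket index and $j\le k'$. For $b,v>0$, keep only the terms with $|\langle\phi_i,u\rangle|\le b$. These are martingale differences bounded by $b$, with conditional variances at most $\langle\phi_i,u\rangle^2P_h(E|z_h^i)$. By Freedman's inequality, with probability at least $1-2e^{-t}$, either these variances sum to more than $v$, or the sum of the terms is at most $\sqrt{2vt}+bt$ in absolute value.

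Let $\epsilon'=\eta/(10DK)$. Take a union bound over $h$, $E$, the bucket, $j$ and $k'$, over dyadic $b,\sqrt v\in[\epsilon',2\sqrt K]$, and over an $\epsilon'$-net of unit vectors. Then $t=O(d\iota^3)$ gives failure probability at most $1/(2K)$. The term $\eta\|u\|_2$ absorbs the discretization errors. All cardinalities depend on $C$ only logarithmically, so a large $C$ suffices. ∎

### A.2 Proof of Theorem 3

From now on $P$ is the true kernel, and $U_{k,h}^n=U_{k,h}^{P,\kappa_n}$. Define the Bellman error
$$e_{k,h}=(\tilde Q_h-r_h-P_hZ_{h+1})(z_h^k).$$
All sums over episodes are restricted to those $k$ for which $\mathsf G_k$ holds. In such an episode, every kernel in the support of $\Pi_k$ is consistent at $k$. We need four lemmas, proved in Appendix B.

**Lemma 7.** In each episode, conditionally on the past, $s_1^k$, $\omega$ and $\omega'$,
$$\mathbb E\Big[Z_1(s_1^k)-\sum_hr_h(z_h^k)\Big]\le\mathbb E\sum_he_{k,h},\qquad\mathbb E\sum_h\mathbb V_hZ_{h+1}(z_h^k)\le2+2\,\mathbb E\sum_h(e_{k,h})_+.$$

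**Lemma 8.** The following hold on $\mathsf G_k$, with step indices suppressed.

(a) If two kernels are consistent at $k$, then $\|(\mu^{(1)}-\mu^{(2)})f\|_{\Lambda_k}\le\beta$ for all $f\in\mathcal V$. If they are consistent at the start of the epoch and $\kappa_1\ell_k(z)\le1$, then $|(P^{(1)}-P^{(2)})f(z)|\le\eta/H$.

(b) $|W-U_k^3|\le\eta$, $\ W-\eta\le Z\le W+2\eta$, and $V^{\theta'}\le U_k^1+2\eta$.

(c) At an inactive step, $e_k\le\kappa_3\ell_k$. At an active step, $e_k\le P'V^{\theta'}-PZ+2\epsilon\le2\eta$.

(d) At an active step, $\tilde P(W-c_k)^2\le3\sigma_k^2$ for every $\tilde P$ in the support of $\Pi_k$. Moreover, $P(U_k^1-c_k)^2\le19\sigma_k^2$ and $\sigma_k^2\le\mathbb VZ+12\eta$.

**Lemma 9.** $\ \mathbb E\sum_{\text{quiet}}e_{k,h}\lesssim dH^{2/3}\sqrt K$.

**Lemma 10.** Almost surely, $\ \sum_{\text{noisy}}e_{k,h}\lesssim1+d\sqrt{H\sum_{\text{noisy}}\sigma_{k,h}}$.

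*Proof of Theorem 3.* Fix a finitely supported prior. Given the learner's history and $\mathsf G_k$, the environments $\omega$ and $\omega'$ have the same law. By (1), the conditional expectation of $V_1^*(s_1^k)$ is therefore at most that of $Z_1(s_1^k)+\epsilon$. Lemmas 2 and 7 bound the normalized Bayesian regret by $2+\mathbb E\sum_{k,h}e_{k,h}$.

By Lemma 8(c) and (2), the inactive steps contribute $\lesssim\kappa_3dH\lesssim d^7H^7$. By Lemma 7, Lemma 8(c,d) and $H\eta\le1$,
$$\mathbb E\sum_{\text{noisy}}\sigma_{k,h}\le H^{1/3}\,\mathbb E\sum_{\text{active}}\sigma_{k,h}^2\lesssim H^{1/3}(K+d^7H^7).$$
Lemmas 9 and 10 and Jensen's inequality now bound the normalized Bayesian regret by $\tilde O(dH^{2/3}\sqrt K+d^7H^7)$, uniformly in the prior.

The learner has finitely many deterministic strategies, and the regret is bounded. By the minimax theorem, the minimum over randomized learners of the worst-case expected regret equals the supremum, over finitely supported priors, of the optimal Bayesian regret. Multiplying by $H$ completes the proof. ∎

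### A.3 Proof of Theorem 4

Set
$$J=\big\lfloor\min\{d/20,(H/8)^{1/3}\}\big\rfloor,\qquad m=\lfloor H/(8J)\rfloor\ge J^2,\qquad n=\lfloor K/J^2\rfloor,$$
$$d'=\lfloor d/2\rfloor,\qquad\Delta=\frac1{200\sqrt{mn}},\qquad\zeta=d'\Delta.$$
We have $n\ge K/(2J^2)$ and $mJ^4\le H^2/64$. The assumption $K\ge d^2H^2$ therefore gives $\zeta\le1/(128mJ)$.

**The games.** There are two absorbing states, $\top$ and $\bot$. The reward is $1$ in $\top$ at steps $h>\lfloor H/2\rfloor$, and $0$ otherwise.

Divide the steps $2,\dots,1+J(2m+1)$ into $J$ consecutive *blocks* of length $2m+1$. The last block ends by step $H/2$. An initial state is a nonempty menu $T\subseteq[J]$. The learner selects $g\in T$, waits in a state $\mathsf{wait}_g$, and enters block $g$ at a state $y_0$. Within the block, the opponent and the learner alternate, with the opponent moving first and last.

The unknown parameters are a permutation $\rho$ of $[J]$ and vectors $w_{h,i}\in\{\pm\Delta\}^{d'}$, one for each $i\in[J]$ and each of the $Jm$ learner steps $h$ in the blocks. They are drawn independently and uniformly. We call $\rho(g)$ the *rank* of block $g$, and we put $w_{h,0}=0$.

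The opponent moves at the states $y_0,\dots,y_J$ and has two kinds of action.

- It may *strike*. At $y_i$ in block $g$, this leads to $\bot$ if $1\le i\le\rho(g)$, and to $\top$ otherwise.
- It may *announce* a level $u\in[J]$. This leads to a learner state labelled $u$, or to $\top$ at the last step of the block.

To describe the learner's moves, define
$$c_u=\frac1{8m}+u\zeta,\qquad p_{u,i}=\begin{cases}1/(32mJ),&i<u,\\ 1/(16m),&i=u,\\ 1/(4J),&i>u.\end{cases}$$
At state $u$ the learner may *skip*, moving to $\bot$ with probability $c_u$ and otherwise to $y_0$. Alternatively it may *play* an arm $x\in\{\pm1\}^{d'}$, in which case
$$P_h(y_i)=p_{u,i}-\langle x,w_{h,i}-w_{h,i-1}\rangle\quad(i\in[J]),\qquad P_h(\bot)=c_u-\sum_{i\le u}p_{u,i},$$
and the remaining mass goes to $y_0$. The bound on $\zeta$ ensures that $P_h(y_i)\ge p_{u,i}/2$, $P_h(\bot)\ge0$ and $P_h(y_0)\ge1/2$. Actions with no meaning at a state duplicate a valid action. Transitions left unspecified are unreachable and lead to $\bot$.

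**Linearity.** Each triple $z$ has one of $5J+3$ types: head for block $g$, strike at $y_i$, announce $u$, skip at $u$, play at $u$, stay in $\top$, or stay in $\bot$. Let
$$\phi(z)=\big(e_{\rm type},\,x/\sqrt{d'}\big)/\sqrt2,$$
where $x=0$ unless an arm is played. This uses at most $d$ coordinates, and the rewards and transitions are linear in it. For $|f|\le1$,
$$\|\mu_hf\|_2^2\le2(5J+3)+2d'\big(4J\Delta\sqrt{d'}\big)^2\le\tfrac45d+32J^2\zeta^2\le d.$$

**The value.** Let $\alpha_j=1-c_j+\zeta\le1$. We claim that in the block of rank $j$ the learner can guarantee reaching $\top$ with probability at least $\alpha_j^m$.

The learner skips when $u<j$ and plays $x=\operatorname{sign}(w_{h,j})$ otherwise. The probability of moving to $\{\bot,y_1,\dots,y_j\}$ is then:

- $c_u\le c_j-\zeta$ if $u<j$;
- exactly $c_j-\zeta$ if $u=j$;
- at most $c_u-p_{u,u}-\zeta\le c_j-\zeta$ if $u>j$.

From any other $y_i$, the opponent can only continue or concede. This proves the claim.

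**The opponent.** Play proceeds in phases $j=1,\dots,J$. In phase $j$, the menu consists of the blocks of rank at least $j$ that have been selected fewer than $n$ times during this phase. The phase ends when the block of rank $j$ has been selected $n$ times. The opponent strikes at $y_1,\dots,y_j$, and otherwise announces $j$. The phases use at most $nJ^2\le K$ episodes, and any remaining episodes start in $\bot$.

All strikes succeed. Consequently, given the history before phase $j$, the block of rank $j$ is uniform among the $J-j+1$ remaining blocks. If the phase were continued until all these blocks had left the menu, the order in which they leave would be independent of which one has rank $j$. Phase $j$ thus has expected length at least $n(J-j+2)/2$. The total expected length of the phases is at least $nJ^2/4$.

In phase $j$, the learner survives a move $x$ at step $h$ with probability
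$$\alpha_j-\big(\zeta-\langle x,w_{h,j}\rangle\big)\in\big[1-\tfrac1{4m},\ \alpha_j\big],$$
where $x=0$ denotes a skip. So it makes at least $3m/4$ moves per episode in expectation, and $\alpha_j^m\ge3/4$. The block of rank $j$ is on the menu throughout phase $j$. Telescoping the survival probabilities gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{3H}8\,\mathbb E\sum_{j}\ \sum_{\text{moves }(h,x)\text{ in phase }j}\big(\zeta-\langle x,w_{h,j}\rangle\big).\tag{5}$$
The expected number of terms is at least $3mnJ^2/16$.

**Information.** Fix $j$, $h$ and a coordinate $l$, and condition on all parameters except the sign $\varsigma$ of $w_{h,j}(l)$. The opponent's strategy does not depend on $\varsigma$. Flipping $\varsigma$ changes only two transition probabilities at step $h$, each by $2\Delta$: those of $y_j$ and $y_{j+1}$ (read $y_0$ for $y_{J+1}$).

Before phase $j$, both probabilities are at least $1/(8J)$. During phase $j$, they are at least $1/(32m)$ and $1/(8J)$ respectively. Step $h$ is played at most $n$ times in each phase. By the chain rule and $\mathrm{KL}\le\chi^2$, the two laws of the history up to the end of phase $j$ have divergence at most
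$$4\Delta^2n\,(16J^2+32m+8J)\le224\,mn\Delta^2\le1/128.$$
By Pinsker's inequality, their total variation distance is at most $1/16$.

Let $X$ be the sum of $x(l)$ over the moves at step $h$ in phase $j$. Since $|X|\le n$, we obtain $\mathbb E[\varsigma X]\le n/16$. Summing over $l$ and the $mJ^2$ pairs $(j,h)$, the inner products in (5) total at most $\zeta mnJ^2/16$ in expectation. Hence
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{3H}{64}\,\zeta mnJ^2=\Omega\big(dHJ^2\sqrt{mn}\big)=\Omega\big(dH^{3/2}\sqrt{JK}\big).$$
Some choice of the parameters attains at least this average. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma 7

The action $a_h$ is drawn from a maximin strategy, independently of $b_h$. So $0\le Z_h(s_h)\le\mathbb E_{a_h}\tilde Q_h(z_h)$, and the first claim follows by telescoping.

For the second claim, use $Z_{H+1}=0$, Jensen's inequality, and the fact that all values lie in $[0,1]$:
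$$\mathbb E\sum_h\mathbb V_hZ_{h+1}\le\mathbb E\sum_h\big[Z_h(s_h)^2-(P_hZ_{h+1})^2\big]\le\mathbb E\sum_h\big[\tilde Q_h^2-(P_hZ_{h+1})^2\big]\le2\,\mathbb E\sum_h(r_h+e_{k,h})_+.$$
The claim follows because $\sum_hr_h\le1$. ∎

### B.2 Proof of Lemma 8

(a) Let $\delta=(\mu^{(1)}-\mu^{(2)})f$. Then
$$\Lambda_k\delta=\delta+\sum_{i<k}\phi_i\big[\xi_i^{P^{(2)}}(f)-\xi_i^{P^{(1)}}(f)\big],$$
so (3) gives $\|\delta\|_{\Lambda_k}\le2\sqrt d+\beta/2\le\beta$. Applying this at the start of the epoch gives $|\langle\phi(z),\delta\rangle|\le\beta/\sqrt{\kappa_1}=\eta/H$.

(b) Compare the inflated values of two consistent kernels at any $\kappa\ge\kappa_1$. Entries with $\kappa_1\ell_k>1$ equal $v_h$ for both kernels. At the other entries, (a) shows that one backup adds at most $\eta/H$ to the difference. Hence the inflated action values, and so also the inflated values, differ by at most $\eta$.

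This gives $|W-U_k^3|\le\eta$. By (1), $Q^{\theta'}\le Q_k^{P',\kappa_1}+\epsilon$. It follows that $V^{\theta'}\le U_k^1+2\eta$ and $Q^{\theta'}\le\hat Q+2\eta$. The bounds on $Z$ now follow from its definition.

(c) If $\kappa_3\ell_k>1$, then $e_k\le1<\kappa_3\ell_k$. At any other inactive step, $\tilde Q_h=\hat Q_h-\eta v_h$. Since $Z_{h+1}\ge W_{h+1}-\eta v_{h+1}$, part (a) gives
$$e_k\le(\hat P-P)W+\kappa_3\ell_k-\eta/H\le\kappa_3\ell_k.$$
At an active step $\tilde Q=Q^{\theta'}$, and the claim follows from (1), $Z\ge V^{\theta'}$ and (a).

(d) Applying (a) to $W$ and $W^2$ gives the first claim, and also $\sigma_k^2\le\mathbb VW+4\eta$. The third claim then follows from $|Z-W|\le2\eta$.

For the second claim, activity and (1) imply $P'V^{\theta'}+2\epsilon>\hat PW-\eta$. By (a), $P(W-V^{\theta'})\le4\eta$. By (b), $P(W-U_k^1)\le6\eta$ and $U_k^1\le W+\eta$, so $P|W-U_k^1|\le8\eta$. Therefore
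$$P(U_k^1-c_k)^2\le3\sigma_k^2+16\eta\le19\sigma_k^2.\qquad∎$$

### B.3 Proof of Lemma 9

Let $\mathcal H_k$ be generated by everything the learner has observed or drawn before episode $k$, the state $s_1^k$, and the indicators of $\mathsf G_1,\dots,\mathsf G_k$. Write $\mathbb E_k$ and $I_k$ for expectation and mutual information given $\mathcal H_k$. Let $\theta$ be the true label.

Fix $h$, and let $O=(\theta',z_1^k,\dots,z_h^k)$ and $\phi=\phi(z_h^k)$. Let $\chi$ indicate that $\mathsf G_k$ holds and the step is quiet. It is a function of $(\mathcal H_k,O)$. Define
$$w=\mu_hW_{h+1},\qquad w'=\mu_h'W_{h+1},\qquad\delta^\vartheta=\mathbb E_k[w\mid\theta=\vartheta]-\mathbb E_kw.$$

**Step 1: drift within an episode.** The opponent's actions may carry information about $w$. To measure this, let
$$\Delta_1=\mathbb E_k[w|O]-\mathbb E_kw,\qquad\Delta_2=\mathbb E_k[w|O,\theta]-\mathbb E_k[w|\theta].$$
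During an epoch, $w$ and $\bar\Lambda$ are fixed. By Lemma 8(a), the possible values of $w$ have diameter at most $\beta$ in the $\bar\Lambda$-norm.

The vectors $\Delta_1$ from the episodes of one epoch are disjoint increments of the Doob martingale of $w$. The same is true of $\Delta_2$ after adjoining $\theta$ to the filtration. In each case, their squared $\bar\Lambda$-norms sum to at most $\beta^2$ in expectation. Since $\chi\|\phi\|_{\bar\Lambda^{-1}}^2\le1/\kappa_3$, the epoch count in (2) gives
$$\sum_{k,h}\mathbb E\big[\chi\langle\phi,\Delta_1\rangle^2+\chi\langle\phi,\Delta_2\rangle^2\big]\lesssim dH^2\beta^2/\kappa_3\le1/H.\tag{6}$$

**Step 2: decoupling.** We have $V^{\theta'}\le Z$ and $(Z-W)/(2\eta)\in\mathcal V$. By Lemma 8(a,c), at a quiet step
$$e_{k,h}\le(P'-P)Z+2\epsilon\le\langle\phi,w'-w\rangle+2\eta\beta\sqrt{\ell_{k,h}}+2\epsilon.$$
By (2), the last two terms sum to $\lesssim\eta\beta H\sqrt{dK}+1\lesssim\sqrt{dK}$.

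The trajectory depends on $\omega'$ only through $\theta'$. Therefore
$$\mathbb E_k[\chi\langle\phi,w'-w\rangle]=\mathbb E_k[\chi\langle\phi,\delta^{\theta'}\rangle]-\mathbb E_k[\chi\langle\phi,\Delta_1\rangle].$$
By (6) and Cauchy–Schwarz, the second term contributes $\lesssim\sqrt K$ in total. For the first term, let $M=\mathbb E_k[\chi\phi\phi^\top]$, with pseudoinverse $M^+$. Since $\theta'$ and $\theta$ have the same conditional law,
$$\mathbb E_k[\chi\langle\phi,\delta^{\theta'}\rangle]\le\sqrt{\mathbb E_k[\chi\|\phi\|_{M^+}^2]\ \mathbb E_k\|\delta^{\theta'}\|_M^2}\le\sqrt{d\,\mathbb E_k\|\delta^\theta\|_M^2}.\tag{7}$$

**Step 3: information.** The quantity $\mathbb E_k\|\delta^\theta\|_M^2$ is the mean of $\chi\langle\phi,\delta^\theta\rangle^2\in[0,\eta^2]$ under the product of the laws of $\theta$ and $O$. Any two distributions $p,q$ satisfy $q\le2p+2(\sqrt p-\sqrt q)^2$ pointwise, and $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Hence
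$$\mathbb E_k\|\delta^\theta\|_M^2\le2\,\mathbb E_k[\chi\langle\phi,\delta^\theta\rangle^2]+2\eta^2I_k(\theta;O).$$

Now let $p$ be the law of $s_{h+1}^k$ given $(\mathcal H_k,O,\theta)$, and let $q$ be its law given $(\mathcal H_k,O)$. Then
$$\langle\phi,\delta^\theta\rangle=(p-q)W+\langle\phi,\Delta_1-\Delta_2\rangle.$$
Both laws are mixtures of kernels in the support of $\Pi_k$. When $\chi=1$, Lemma 8(d) gives
$$[(p-q)W]^2\le\sum(\sqrt p-\sqrt q)^2\cdot\sum(\sqrt p+\sqrt q)^2(W-c_{k,h})^2\le12H^{-2/3}\,\mathrm{KL}(p\|q).$$

The entropy of $\theta$ is $\lesssim dH$. By the chain rule, it bounds $\sum_{k,h}\mathbb E\,\mathrm{KL}(p\|q)$. For each $h$, it also bounds $\sum_k\mathbb EI_k(\theta;O)$. Together with (6), this yields
$$\sum_{k,h}\mathbb E\|\delta^\theta\|_M^2\lesssim dH^{1/3}.$$
Summing (7) by Cauchy–Schwarz gives a total $\lesssim\sqrt{dKH\cdot dH^{1/3}}=dH^{2/3}\sqrt K$. ∎

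### B.4 Proof of Lemma 10

The inflated values are monotone in $k$, but describing one takes about $d^2$ parameters. The next lemma places a function with only $\tilde O(d)$ parameters between two of them. Call a set of states at step $h+1$ *negligible* if it has probability at most $\eta$ under $P_h(\cdot|z)$ for every $z$.

**Lemma 11.** For $n\in\{1,2\}$ and every $k$, there is $F\in\mathcal F_{h+1}$ such that $F\le U_{k,h+1}^{n+1}+\eta$ everywhere, and $F\ge U_{k,h+1}^n-\eta$ outside a negligible set.

*Proof.* Take $w=\mu_{h+1}U_{k,h+2}^n$ and $g_l=2\sqrt{\kappa_n}\,\bar\Lambda_{k,h+1}^{-1/2}\varsigma_l$, where the $\varsigma_l\in\{\pm1\}^d$ are independent and uniform. We always have $\langle\phi,g_l\rangle^2\le\kappa_{n+1}\ell_{k,h+1}$, which gives the upper bound.

For a fixed triple, the Paley–Zygmund inequality gives $\langle\phi,g_l\rangle^2\ge\kappa_n\ell_{k,h+1}$ with probability at least $3/16$. At each state, $Q_{k,h+1}^{P,\kappa_n}$ has a maximin strategy supported on at most $|\mathcal B|+1$ rows, by Carathéodory's theorem. Only these rows matter for the lower bound. So the lower bound fails at a given state with probability at most $2|\mathcal B|^2(13/16)^L\le\eta d^{-3/2}$.

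Every $P_h(\cdot|z)$ is dominated by the measure $s'\mapsto\|\mu_h(s')\|_1$, whose total mass is at most $d^{3/2}$. Thus the failure set is negligible for some choice of signs. Rounding $w$ and the $g_l$ to their nets changes $F$ by at most $\eta$. ∎

*Proof of Lemma 10.* Fix $h<H$, since step $H$ is never noisy. We suppress $h$ and write $z_i=z_h^i$. For every $j$, let $F_j$ and $F_j'$ be given by Lemma 11 with $n=2$ and $n=1$ respectively.

**Step 1: level sets.** At a noisy step in episode $k$, put $G_k=\max\{V^{\theta'},F_k-3\eta\}$. Lemma 8(b) gives $V^{\theta'}\le G_k\le Z$. Also, $\epsilon\sum_{y\in\mathcal Y}1\{G_k\ge y\}$ is $G_k$ rounded down to the grid. By Lemma 8(c),
$$e_k\le(P'-P)G_k(z_k)+2\epsilon\le\epsilon\sum_{y\in\mathcal Y}|\Delta_k(y)|+3\epsilon,\qquad\Delta_k(y):=(P'-P)(G_k<y\mid z_k).\tag{8}$$
We will show that every bucket $\mathcal I$, with threshold $y$ and level $\gamma$, satisfies
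$$\sum_{k\in\mathcal I}\Delta_k(y)^2\lesssim d^2\gamma.\tag{9}$$

This suffices. Indeed, $\epsilon\sum_y\gamma_{k,h}(y)\lesssim\sigma_{k,h}$, and there are $O(\iota)$ buckets for each $(h,y)$. By Cauchy–Schwarz,
$$\sum_{\text{noisy}}\epsilon\sum_y|\Delta_{k,h}(y)|\le\Big(\sum_{\text{noisy}}\epsilon\sum_y\gamma_{k,h}(y)\Big)^{1/2}\Big(\sum_{\text{noisy}}\epsilon\sum_y\frac{\Delta_{k,h}(y)^2}{\gamma_{k,h}(y)}\Big)^{1/2}\lesssim\sqrt{d^2H\sum_{\text{noisy}}\sigma_{k,h}}.$$

**Step 2: a weighted regression.** Fix the bucket. From here on, $i$ and $k$ range over $\mathcal I$. Let $\lambda=1/(dH)$, and for $j\le k$ define
$$\Sigma_k=\lambda\Lambda_k+\sum_{i<k}\phi_i\phi_i^\top,\qquad x_k=\|\phi_k\|_{\Sigma_k^{-1}}^2,$$
$$\Gamma_{j,k}=\gamma\Sigma_k+\sum_{j\le i<k}\phi_i\phi_i^\top,\qquad u_{j,k}=\Gamma_{j,k}^{-1}\phi_k.$$
Thus $\Gamma_{j,k}$ gives weight only $\gamma$ to the data collected before episode $j$. Since the step is active,
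$$\|u_{j,k}\|_{\Gamma_{j,k}}^2\le x_k/\gamma\le1,\qquad\|u_{j,k}\|_{\Lambda_k}^2\le x_k/(\lambda\gamma^2).\tag{10}$$
The elliptical potential lemma gives $\sum_kx_k\lesssim d$.

Let $E\in\mathcal E$, and suppose that

- $P(E|z_i)\le p_i+\eta$ for all $i<k$, where $p_i\ge0$;
- $P(E|z_i)\le77\gamma^2$ for all $i$ with $j\le i<k$.

We claim that
$$[(P'-P)(E|z_k)]^2\lesssim d\gamma x_k+d\gamma^2\sum_{i<k}p_i\langle\phi_i,u_{j,k}\rangle^2.\tag{11}$$

To see this, let $\delta=(\mu'-\mu)1_E$ and $u=u_{j,k}$. Then
$$\langle\phi_k,\delta\rangle=\gamma\lambda\,u^\top\Lambda_k\delta+\gamma\sum_{i<k}\langle\phi_i,u\rangle\langle\phi_i,\delta\rangle+\sum_{j\le i<k}\langle\phi_i,u\rangle\langle\phi_i,\delta\rangle.$$
By Lemma 8(a) and (10), the square of the first term is at most $\lambda\beta^2x_k\lesssim d\gamma x_k$.

For each of the two sums, apply (4) to both $P$ and $P'$. Lemma 8(a) gives $P'(E|z_i)\le P(E|z_i)+\eta$, and activity gives $|\langle\phi_i,u\rangle|\le\|u\|_{\Lambda_k}/\sqrt{\kappa_3}$. So the square of either sum is
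$$\lesssim d\sum_i\langle\phi_i,u\rangle^2P(E|z_i)+d\eta\|u\|_{\Lambda_k}^2,$$
where $i$ runs over the corresponding range. Now $\eta\le\lambda\gamma^3$, so (10) gives $\eta\|u\|_{\Lambda_k}^2\le\gamma x_k$. It also gives $\gamma^2\sum_{j\le i<k}\langle\phi_i,u\rangle^2\le\gamma x_k$. This proves (11).

**Step 3: rare sets.** If $\gamma<1$, then $|y-c_i|\ge\sigma_i/\gamma\ge12\eta$ for all $i\in\mathcal I$. Chebyshev's inequality and Lemma 8(d) give
$$P\big(W^{(i)}\ge y-6\eta\mid z_i\big)\le76\gamma^2\ \text{ if }y\ge c_i,\qquad P\big(U_i^1<y+6\eta\mid z_i\big)\le76\gamma^2\ \text{ if }y<c_i,\tag{12}$$
where $W^{(i)}$ is the function $W$ of episode $i$. For $\gamma=1$ these bounds are trivial.

**Step 4: buckets with $y\ge c_k$.** For $i<k$, Lemma 8(b) and monotonicity give
$$G_k\le U_k^3+3\eta\le U_i^3+3\eta\le W^{(i)}+4\eta.$$
By (12), we may apply (11) with $E=\{G_k\ge y\}$, $j=1$ and $p_i=1$. Using (10), we get $\Delta_k(y)^2\lesssim d\gamma x_k$, and (9) follows.

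**Step 5: buckets with $y<c_k$.** In this case the relevant sets grow with time, so they need not be rare for earlier data. Define
$$C_j=\{U_j^2<y+4\eta\},\qquad R_j=\{F_j'<y+5\eta\},$$
with $C_0=\varnothing$ and $C_j=C_K$ for $j>K$. The sets $C_j$ increase with $j$. Lemma 11 and monotonicity give three facts:

1. $\{G_k<y\}\subseteq C_k$, up to a negligible set.
2. $C_j\subseteq R_j$.
3. For $i\ge j$, $R_j\subseteq\{U_i^1<y+6\eta\}$ up to a negligible set. Hence $P(R_j|z_i)\le77\gamma^2$ by (12).

Let $0=k_0<k_1<\dots<k_t=k$ be the partial sums of the binary expansion of $k$, starting from the largest power of two. Then $t\le\log_2K+1$. Partition $\{G_k<y\}$ into sets $E_1,\dots,E_t\in\mathcal E$ as follows. Assign a state to the first $l<t$ for which it lies in $R_{k_l}$, and assign it to $l=t$ if there is no such $l$.

Let $b(j)$ be the largest power of two dividing $j$. For $j=k_l$ we have $k_{l-1}=j-b(j)$ and $k<j+b(j)$. By facts 1 and 2,
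$$P(E_l|z_i)\le p_{i,j}+\eta,\qquad p_{i,j}:=P\big(C_{j+b(j)}\setminus C_{j-b(j)}\mid z_i\big).$$
The second hypothesis of (11) holds by fact 3 when $l<t$, and is vacuous when $l=t$. Applying (11) to each $E_l$ with $j=k_l$ yields
$$\sum_k\Delta_k(y)^2\lesssim d\gamma\sum_kx_k+d\gamma^2\sum_i\sum_{j=1}^Kp_{i,j}\sum_{k\ge j,\ k>i}\langle\phi_i,u_{j,k}\rangle^2.\tag{13}$$

Fix $j$. From one member $k$ of the bucket to the next, $\Gamma_{j,k}$ increases by at least $\phi_k\phi_k^\top$. The Sherman–Morrison formula and (10) give
$$u_{j,k}u_{j,k}^\top\preceq2\big[\Gamma_{j,k}^{-1}-(\Gamma_{j,k}+\phi_k\phi_k^\top)^{-1}\big].$$
The innermost sum in (13) therefore telescopes. Since $\Gamma_{j,k}\succeq\gamma\Sigma_i$ for $k>i$, it is at most $2x_i/\gamma$.

Finally, the sets $C_{j+b(j)}\setminus C_{j-b(j)}$ with a common value of $b(j)$ are disjoint. Hence $\sum_jp_{i,j}\le\log_2K+1$. The right side of (13) is thus $\lesssim d\gamma\sum_kx_k\lesssim d^2\gamma$, which proves (9). ∎
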